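\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Sym}{Sym}

\title{Saddle Escape Against the Signal: Exponents Quadratic in Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rawal and DeWeese showed that a deep network with $r\ge3$ layers initialized at scale $\eps$ leaves the initial saddle in time $\Theta(\eps^{-(r-2)})$, for a broad class of smooth activations, provided that its initial overlap with the target is positive. We show that this condition cannot be removed, and we determine the escape exponent for every balanced initialization. When the network opposes the signal, the exponent depends on the activation and can be quadratic in $r$. For a $\tanh$ network with scaled identity initialization, changing the sign of a one-neuron teacher raises the escape time to $(C+o(1))\,\eps^{-(r-2)(r+1)/2}\log(1/\eps)$, with $C$ explicit. Quadratic exponents also arise generically. If an $L$-layer $\tanh$ network is trained on this teacher from almost any sufficiently small initialization until its layers reach a small scale $\vartheta$, and the labels are then negated, the second escape takes time $\Theta(\vartheta^{-(L-2)(L+4)/2})$. In both settings the time is set by the small layer imbalance that the nonlinearity itself creates.
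\end{abstract}

\section{Introduction}

A deep network with small weights computes an almost linear function, and much of what is known about early training rests on this observation. Deep linear networks have long initial plateaus whose length is a power of the initialization scale \citep{Saxe2014,Jacot2021}. Related descriptions are available for ReLU networks \citep{Bantzis2025} and other architectures \citep{Zhang2025}. A central tool is the conservation of the imbalance between adjacent layers \citep{Arora2018,Du2018}.

Smooth activations break this conservation law. \citet{RD2026} computed the violation, which they call the homogeneity defect, and proved that it is negligible during the first escape. With $r\ge3$ layers at scale $\eps$, they obtain the escape time $\Theta(\eps^{-(r-2)})$ of a linear network. Their theorem assumes that the initial overlap with the target is positive and of order $\eps^r$. They present this as a nondegeneracy condition, but negating the labels always destroys it. This raises a question: \emph{Does the escape law survive when the network starts with the wrong sign?}

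The known answers concern linear networks. Identity initialization fails on targets with a negative eigenvalue \citep{Bartlett2018}, and exact balance does not ensure convergence \citep{Arora2019}. Scalar chains that must change sign need time exponential in depth \citep{Shamir2019}; the accompanying upper bound assumes gaps between the initial weights. Closest to our work, \citet{Braun2022} and \citet{Domine2025} study label reversal in two-layer linear networks. A balanced network converges to a saddle, which they call catastrophic slowing, while an imbalance imposed at initialization lets it pass. These results give no finite time for a balanced network with the wrong sign. A nonlinear network differs because it generates its own imbalance as it shrinks.

We compute this imbalance and the time it produces. Let $q$ be the order of the first nonlinear term of the activation. Each balanced initialization has an explicit \emph{turning depth} $m\in\{0,\dots,r\}$, and its escape time is
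\[
\tau=\begin{cases}\Theta(\eps^{-\kappa}),&m\le r-2,\\ \Theta(\eps^{-\kappa}\log(1/\eps)),&m\ge r-1,\end{cases}
\qquad \kappa=r-2+\frac{q-1}{2}\sum_{j=1}^{r-2}\min(j,m).
\]
The known exponent is the case $m=0$. Thus the nonlinearity makes escape possible where the linear theory stalls, but the delay can have an exponent quadratic in depth.

Initializations with $m\ge1$ are exceptional. Ordinary training, however, drives almost every small initialization toward a balanced state aligned with the signal, and negating the labels makes that state an opposed one. We prove that if this is done at layer scale $\vartheta$, the second escape takes time $\Theta(\vartheta^{-(L-2)(L+q+1)/2})$. Table~\ref{tab} lists the exponents for standard activations.

\begin{table}[h]
\centering
\caption{\textbf{Escape exponents} for Gaussian inputs and a one-neuron teacher. The worst balanced case carries an additional logarithm. The last three columns are proved here.}\label{tab}
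\begin{tabular}{lcccc}
\toprule
&Positive overlap&Generic opposed&Worst balanced&Label reversal\\
\midrule
$\tanh$&$r-2$&$2(r-2)$&$(r-2)(r+1)/2$&$(L-2)(L+4)/2$\\
GELU, SiLU&$r-2$&$3(r-2)/2$&$(r-2)(r+3)/4$&$(L-2)(L+3)/2$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:setup} fixes the model, and Section~\ref{sec:defect} collects local estimates. Section~\ref{sec:turn} proves the law for balanced initializations, and Section~\ref{sec:rev} proves the reversal law. Section~\ref{sec:disc} discusses their scope.

\section{Setup}\label{sec:setup}

We use the model of \citet{RD2026}. The network has input dimension $d$, hidden width $N$ and scalar output:
\[
f(x;W)=W_L\sigma(W_{L-1}\cdots\sigma(W_1x)),\qquad \mathcal L=\tfrac12\E[(f-y)^2],\qquad \dot W=-\nabla\mathcal L .
\]
We write $z_j$ and $h_j=\sigma(z_j)$ for the pre- and post-activations, with $h_0=x$. Matrix norms are Frobenius norms, $\Sym A=(A+A^\top)/2$, and $u^{\odot q}$ is an entrywise power. Implicit constants may depend on the data, the activation, the architecture and the direction of the initialization, but not on any scale tending to zero.

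\begin{assumption}\label{ass}
Throughout, the following conditions hold.
\begin{enumerate}[label=\alph*.]
\item The activation is smooth, each of its derivatives of positive order is bounded, and $\sigma(z)=\alpha z+a_qz^q+O(z^{q+1})$ with $\alpha>0$, $a_q\ne0$ and $q\ge2$.
\item The pair $(x,y)$ has finite moments of all orders, and $\Gamma\doteq\|\E[yx]\|>0$.
\end{enumerate}
\end{assumption}

This covers $\tanh$ with $q=3$, and GELU and SiLU with $q=2$. Set
\[
\hat a\doteq\E[yx]/\Gamma,\qquad g\doteq\hat a^\top x,\qquad \omega\doteq\alpha^{L-1}\Gamma .
\]

The first $r$ layers are small, where $3\le r\le L$. When $r<L$, we initialize $W_j=I$ for $r<j<L$ and $W_L=e_1^\top$, and we let only the first row of $W_r$ be nonzero. From layer $r$ onward, all units except the first then carry zero forward and backward signal, and this persists under the flow. We may therefore regard $W_r$ as a row vector and $W_{r+1},\dots,W_L$ as trainable scalars that start at $1$. Write $\beta\doteq\sum_{j>r}|W_j-1|$, so that $\beta=0$ when $r=L$.

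For the small layers, define
\[
n_j\doteq\|W_j\|,\qquad n\doteq n_r,\qquad M\doteq\max_{j\le r}n_j,\qquad \Pi\doteq n_1\cdots n_r .
\]
The overlap, the transverse part of the first layer, and the imbalances are
\[
\lambda\doteq W_r\cdots W_1\hat a,\qquad T\doteq W_1(I-\hat a\hat a^\top),\qquad K_j\doteq W_{j+1}^\top W_{j+1}-W_jW_j^\top\quad(j<r).
\]
As in \citet{RD2026}, the escape time is $\tau\doteq\inf\{t:X(t)\ge\vartheta\}$, where $X\doteq|\lambda|^{1/r}$ is the geometric mean of the layer gains along $\hat a$ and $\vartheta$ is a small threshold.

\section{Accumulated Defect}\label{sec:defect}

Our starting point is the matrix identity of \citet[Proposition~3.2]{RD2026}:
\begin{equation}\label{eq:RD}
\dot K_j=2\Sym\E[\operatorname{diag}(\xi_j)\Phi(z_j)],\qquad \Phi(z)_{ik}\doteq\sigma'(z_i)z_k-\sigma(z_k),
\end{equation}
where $\xi_j\doteq(f-y)W_{j+1}^\top\nabla_{z_{j+1}}f$. It follows by subtracting $\dot W_jW_j^\top=-\E[(\sigma'(z_j)\odot\xi_j)z_j^\top]$ from $W_{j+1}^\top\dot W_{j+1}=-\E[\xi_j\sigma(z_j)^\top]$. Our layers will have very different sizes, so we need estimates that keep each size separate. Let $B_j\doteq(W_r\cdots W_{j+1})^\top$ and $\zeta_j\doteq W_j\cdots W_1x$.

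\begin{lemma}\label{lem:local}
Suppose $M\le1$ and $\beta\le1/2$. Then $|\dot W_j|\lesssim\Pi$ for $j>r$, and
\begin{gather}
\|\dot W_j-\omega\nabla_{W_j}\lambda\|\lesssim(M+\beta)\prod_{i\le r,\ i\ne j}n_i\quad(j\le r),\qquad
\frac{d}{dt}n^2=2\omega\lambda+O((M+\beta)\Pi),\label{eq:grad}\\
\|\dot K_j\|\lesssim M^{j(q-1)}\Pi,\qquad \|\dot T\|\lesssim(M^{q-2}+M^{r-1})\Pi.\label{eq:drift}
\end{gather}
More precisely, up to an error $O((M+\beta)M^{r+j(q-1)})$,
\begin{equation}\label{eq:lead}
\dot K_j=-2a_q\alpha^{L-j-1+(j-1)q}\,\Sym\E\Big[y\Big(q\big(B_j\odot\zeta_j^{\odot(q-1)}\big)\zeta_j^\top-B_j\big(\zeta_j^{\odot q}\big)^\top\Big)\Big].
\end{equation}
\end{lemma}

\begin{proof}
On all of $\R$ we have $|\sigma(z)|\lesssim|z|$, $|\sigma(z)-\alpha z|\lesssim|z|^q$ and $|\sigma'(z)-\alpha|\lesssim|z|^{q-1}$. Hence $\|z_j\|\lesssim n_1\cdots n_{\min(j,r)}\|x\|$ and $|f|\lesssim\Pi\|x\|$. This gives the bound for $j>r$.

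For $j\le r$, write $\dot W_j=\E[(y-f)(\nabla_{z_j}f)h_{j-1}^\top]$ and replace the occurrences of $\sigma$ and $\sigma'$, one at a time, by $\alpha z$ and $\alpha$. Every pre-activation is $O(n_1\|x\|)$, so
\[
\dot W_j=\omega\Big(\prod_{i>r}W_i\Big)\nabla_{W_j}\lambda+O\Big((n_1^{q-1}+\Pi)\prod_{i\le r,\ i\ne j}n_i\Big),
\]
where the term $\Pi$ comes from dropping $f$. Together with $\langle W_r,\nabla_{W_r}\lambda\rangle=\lambda$, this proves \eqref{eq:grad}. It also bounds $\dot T$, because $\nabla_{W_1}\lambda=B_1\hat a^\top$ has no transverse part.

Finally, $\|\xi_j\|\lesssim|f-y|\,n_{j+1}\cdots n_r$ and $\|\Phi(z)\|\lesssim\|z\|^q$, so \eqref{eq:RD} gives the bound on $\dot K_j$. For \eqref{eq:lead}, use $\Phi(z)_{ik}=a_q(qz_i^{q-1}z_k-z_k^q)+O(\|z\|^{q+1})$. The same replacements turn $z_j$ into $\alpha^{j-1}\zeta_j$ and $\xi_j$ into $-y\alpha^{L-j-1}B_j$, within the stated error.
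\end{proof}

Suppose the small layers start at $\eps\Theta$. By Lemma~\ref{lem:local} and Gr\"onwall's inequality, the rescaled layers $\eps^{-1}W_j(\eps^{2-r}t)$, $j\le r$, converge to the solution of the \emph{multilinear flow}
\begin{equation}\label{eq:multi}
\dot V=\omega\nabla\lambda(V),\qquad V(0)=\Theta .
\end{equation}
The convergence is uniform on compact intervals of existence, and $\beta=O(\eps^2)$ on such intervals. The multilinear flow conserves $T$ and every $K_j$.

The next lemma is the standard fact that nearly balanced layers are aligned \citep[cf.][]{Arora2019,Ji2019}.

\begin{lemma}\label{lem:align}
If $\|K_j\|\le\eta n^2$ for $k\le j<r$, with $\eta\le1$, then $n_j^2=n^2(1+O(\eta))$ for $k\le j\le r$, and $\|W_r\cdots W_k\|^2=n^{2(r-k+1)}(1+O(\eta))$.
\end{lemma}

\begin{proof}
The first claim follows from $\operatorname{tr}K_j=n_{j+1}^2-n_j^2$. For the second, expand $(W_r\cdots W_k)(W_r\cdots W_k)^\top$ from the inside, using
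\[
W_j(W_j^\top W_j)^iW_j^\top=(W_jW_j^\top)^{i+1}=(W_{j+1}^\top W_{j+1})^{i+1}+O(\eta n^{2i+2})
\]
with $i=j-k$ for $j=k,\dots,r-1$. The resulting main term is $(W_rW_r^\top)^{r-k+1}$.
\end{proof}

From now on $\eta$ denotes the total misalignment
\[
\eta\doteq\sum_{j<r}\frac{\|K_j\|}{n^2}+\frac{\|T\|}{n}+\beta .
\]
When $\eta$ is small, Lemma~\ref{lem:align} shows that both $|\lambda|$ and $\Pi$ equal $n^r(1+O(\eta))$. In particular, \emph{the overlap cannot change sign while $\eta$ is small}. If the sign is positive, we are in the regime of \citet{RD2026}. We record the form of their conclusion that we need, with a proof.

\begin{lemma}\label{lem:up}
There is $\eta_*>0$ with the following property. Suppose that at time $t_0$ we have $\lambda>0$, $\eta=\eta_0\le\eta_*$ and $n=n_0<\eta_*$. Then $n$ increases to $\eta_*$, and until it does,
\[
\lambda>0,\quad \eta\le\eta_0+O(n),\quad \dot n\asymp n^{r-1},\quad n/2\le X\le2n,\quad \|K_j(t)-K_j(t_0)\|\lesssim n^{q+1}.
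\]
If $r=L$, the unit vector $\hat v\doteq W_1\hat a/\|W_1\hat a\|$ moves by $O(\sqrt{\eta_0}+\sqrt n)$.
\end{lemma}

\begin{proof}
While $\eta$ and $n$ stay below a small constant, $\lambda$ stays positive and \eqref{eq:grad} gives $\frac{d}{dt}n^2\asymp\Pi\asymp n^r$. Hence $\int_{t_0}^t\Pi\lesssim n(t)^2$. By Lemma~\ref{lem:local}, each $K_j$ changes by $O(n^{q+1})$, while $T$ and $\beta$ change by $O(n^2)$. Thus $\eta\le\eta_0+O(n)$, which keeps $\eta$ below that constant if $\eta_*$ is small enough.

If $r=L$, the same bounds give $\eta\lesssim\eta_0n_0/n+n$. The cosine of the angle between $B_1$ and $W_1\hat a$ is at least $\lambda/\Pi=1-O(\eta)$. By \eqref{eq:grad}, $\|d\hat v/dn\|\lesssim(\sqrt\eta+n)/n$, and integration proves the last claim.
\end{proof}

We always take $\vartheta\le\eta_*/2$. A trajectory that satisfies Lemma~\ref{lem:up} then escapes within a further time $O(n_0^{2-r})$.

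\section{Turning Depth}\label{sec:turn}

\subsection{Locked Layers}

An initialization is \emph{balanced} if all $K_j$ vanish. Since $W_r$ is a row vector, the balanced initializations with $n=\eps$ are exactly
\begin{equation}\label{eq:bal}
W_j(0)=\eps\,u_ju_{j-1}^\top\qquad(j\le r),
\end{equation}
with unit vectors $u_0\in\R^d$, $u_1,\dots,u_{r-1}\in\R^N$ and $u_r=1$. We call \eqref{eq:bal} \emph{opposed} if $u_0=-\hat a$. Define
\begin{equation}\label{eq:D}
\mu\doteq(-1)^{q-1}\frac{a_q\E[yg^q]}{\alpha\Gamma},\qquad
D_j\doteq\frac{2(q-1)\alpha^{(j-1)(q-1)}}{2+j(q-1)}\,\mu\,\Sym\big(u_j^{\odot q}u_j^\top\big).
\end{equation}
We will show that an opposed network accumulates the imbalance $K_j\approx\eps^{2+j(q-1)}D_j$ as it shrinks.

Assume $\mu\ne0$. For a unit vector $u$ and $v\ne0$, the nonzero eigenvalues of $\Sym(vu^\top)$ are the nonzero numbers among $(\langle u,v\rangle\pm\|v\|)/2$. Hence $D_j$ has a positive eigenvalue unless $\mu u_j^{\odot q}$ is a negative multiple of $u_j$. In that case we call layer $j$ \emph{locked} and write $D_j=-d_ju_ju_j^\top$, with $d_j>0$.

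The \emph{turning depth} $m$ of an opposed initialization is the first $j<r$ that is not locked, or $m=r$ if there is none. We set $m=0$ when the initialization is not opposed.

\subsection{Escape Law}

A heuristic for a $\tanh$ chain of width one shows where the quadratic exponent comes from. All $r$ weights start at $\eps$ and shrink. The input to the $j$th activation has size $\eps^j$, so its relative nonlinearity is $\eps^{2j}$, and it opens a gap $w_j^2-w_{j+1}^2\asymp\eps^{2j+2}$. The weights therefore stop one after another, at sizes $\eps^2,\eps^3,\dots,\eps^r$, and only $w_r$ crosses zero. The last two weights evolve at the exponential rate
\[
w_1\cdots w_{r-2}\asymp\eps^{2+3+\dots+(r-1)}=\eps^{(r-2)(r+1)/2}.
\]
In general this cascade runs through the locked layers and ends at layer $m$.

\begin{theorem}[Turning-depth escape law]\label{thm:main}
Suppose that $\mu\ne0$, that $q\le2r$, and that $\sigma$ is odd if $q$ is odd. Fix $\vartheta$ and the vectors $u_j$ in \eqref{eq:bal}, let $m$ be the turning depth, and put $\kappa\doteq r-2+\frac{q-1}2\sum_{j=1}^{r-2}\min(j,m)$. As $\eps\to0$,
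\[
\tau=\begin{cases}\Theta(\eps^{-\kappa}),&m\le r-2,\\[4pt]
\dfrac{q-1+o(1)}{\omega\sqrt{d_1\cdots d_{r-2}}}\;\eps^{-\kappa}\log(1/\eps),&m\ge r-1.\end{cases}
\]
\end{theorem}

Only finitely many unit vectors $u$ are parallel to $u^{\odot q}$. For $N\ge2$, a generic opposed initialization therefore has $m=1$ and $\kappa=(q+1)(r-2)/2$. With scalar inputs and uniformly random $u_j$, this occurs with probability $1/2$.

For $x\sim\mathcal N(0,I)$ and $y=\sigma(x_1)$, the hypotheses hold for $\tanh$, GELU and SiLU. Indeed, $\mu<0$ for $\tanh$, and for the other two $\E[yg^2]>0$ because $\sigma(z)+\sigma(-z)>0$ for $z\neq0$. In each case one of $\pm e_1$ is locked, so every value of $m$ occurs when $N\ge2$.

The worst case is also attained by a full-rank initialization.

\begin{corollary}\label{cor:id}
Let $d=N$, $x\sim\mathcal N(0,I)$ and $\sigma=\tanh$. Initialize the layers at $(I,\dots,I,e_1^\top)$, with the first $r$ multiplied by $\eps$, and let $X=\|W_r\cdots W_1\hat a\|^{1/r}$. If $y=\tanh x_1$, then $\tau=\Theta(\eps^{-(r-2)})$. If $y=-\tanh x_1$, then
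\[
\tau=(1+o(1))\,\frac{2\sqrt{(r-1)!}}{\Gamma\,(2|\mu|)^{(r-2)/2}}\;\eps^{-(r-2)(r+1)/2}\log\frac1\eps,
\qquad |\mu|=\frac{\E[x_1^3\tanh x_1]}{3\,\E[x_1\tanh x_1]}.
\]
\end{corollary}

\begin{proof}
While the hidden matrices are diagonal and the readout is a multiple of $e_1^\top$, every backward signal is a multiple of $e_1$ that depends only on $x_1$. For $i\ge2$, the $i$th coordinate of each $h_j$ is an odd function of $x_i$, so its contribution to the gradient averages to zero. Thus only the $(1,1)$ entries move, and they follow the flow with $d=N=1$. Apply Theorem~\ref{thm:main}. The first teacher gives $m=0$. The second gives $m=r$ and $d_j=2|\mu|/(j+1)$.
\end{proof}

The second example satisfies every hypothesis of \citet[Theorem~4.2]{RD2026} except the sign of the overlap. At $r=6$ it changes their $\eps^{-4}$ to $\eps^{-14}\log(1/\eps)$.

\subsection{Proof of Theorem~\ref{thm:main}}

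The proof has three phases. Essentially all of the imbalance is created while the layers are still comparable to $\eps$. It is then frozen while the network passes the saddle, and Lemma~\ref{lem:up} handles the final ascent.

We first note that a locked layer acts as a single neuron. The nonzero entries of $u_j$ have a common $(q-1)$th power. They are therefore equal if $q$ is even, and equal up to sign if $q$ is odd, in which case $\sigma$ is odd. So $\sigma(tu_j)$ and $\sigma'(tu_j)\odot u_j$ are multiples of $u_j$ for all $t\in\R$. It follows that the relations
\begin{equation}\label{eq:lock}
W_j=u_ju_j^\top W_j,\qquad W_{j+1}=W_{j+1}u_ju_j^\top
\end{equation}
are preserved by the flow, since they make both $h_j$ and $\nabla_{z_j}f$ multiples of $u_j$.

The next lemma treats the middle phase and will be used again in Section~\ref{sec:rev}. It concerns a family of trajectories, and $a\ll b$ means $a=o(b)$ along the family.

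\begin{lemma}[Passage]\label{lem:pass}
Let $q\le2r$, $1\le m\le r$ and $k\doteq\min(m,r-1)$. Consider scales
\[
s\doteq s_k\ll\dots\ll s_1\ll n_0\ll1,\qquad n_0^{2+j(q-1)}\ll s_j^2\quad(j\le k).
\]
Let $D_1,\dots,D_k$ be fixed symmetric matrices. For $j<m$, suppose that \eqref{eq:lock} holds along the flow and that $D_j=-d_ju_ju_j^\top$ with $d_j>0$. If $m<r$, suppose that $D_m$ has a positive eigenvalue. At time $t_0$, let $n=n_0$, $\lambda<0$ and
\begin{equation}\label{eq:frozen}
K_j=s_j^2(D_j+o(1))\ \ (j\le k),\quad K_j=o(s^2)\ \ (j>k),\quad T=o(s_1),\quad\beta=o(1).
\end{equation}
Then $n$ returns to $n_0$ at a time $t_3$, with $\lambda>0$ and $\eta=o(1)$. We have $M\le2n_0$ on $[t_0,t_3]$. With $P\doteq s_1\cdots s_{k-1}$,
\[
t_3-t_0=\begin{cases}\Theta\big(1/(Ps^{r-k-1})\big),&k\le r-2,\\[4pt]
\dfrac{(2+o(1))\log(s_{r-2}/s_{r-1})}{\omega P\sqrt{d_1\cdots d_{r-2}}},&k=r-1.\end{cases}
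\]
\end{lemma}

\begin{proof}
We work until the first time that $M=2n_0$ or $\omega\int_{t_0}^t\Pi=3n_0^2$, and we check at the end that $t_3$ comes earlier. On this interval, Lemma~\ref{lem:local} shows that $K_j$ changes by $O(n_0^{2+j(q-1)})$ and that $\beta$ changes by $O(n_0^2)$. The change in $T$ is $O(n_0^q+n_0^{r+1})=O(n_0^{(q+1)/2})=o(s_1)$. Thus \eqref{eq:frozen} holds throughout. Taking traces gives
\begin{equation}\label{eq:norms}
n_j^2-n^2=\begin{cases}(d_j+o(1))s_j^2,&j<m,\\ O(s^2),&j=k,\\ o(s^2),&j>k.\end{cases}
\end{equation}
Fix a large constant $H$.

\emph{The region $n\ge Hs$.} By \eqref{eq:lock}, $\|W_r\cdots W_1\|=\|W_r\cdots W_k\|\,n_1\cdots n_{k-1}$. Lemma~\ref{lem:align} shows that this equals $\Pi(1+O(H^{-2}))$. By \eqref{eq:norms}, $n_1\gtrsim s_1$, so $\|T\|=o(n_1)$. Since $\Pi\ge|\lambda|\ge\|W_r\cdots W_1\|-\|T\|\Pi/n_1$, we obtain $|\lambda|=\Pi(1+O(H^{-2}))>0$. Now \eqref{eq:grad} gives
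\begin{equation}\label{eq:speed}
\dot n=\operatorname{sign}(\lambda)\,\omega\Psi(n)\big(1+O(H^{-2})\big),\qquad
\Psi(n)\doteq n^{r-k}\prod_{j<k}\sqrt{n^2+d_js_j^2},
\end{equation}
and also $\omega\Pi\le|\frac d{dt}n^2|$. Hence $\lambda$ stays negative and $n$ decreases until it reaches $Hs$, at a time $t_1$.

\emph{The region $n\le Hs$.} Here \eqref{eq:norms} gives $\Pi\lesssim_HPs^{r-k+1}$. We claim that the gradient at layer $m$ cannot become too small. Its leading term has norm
\[
\|\nabla_{W_m}\lambda\|=\|W_r\cdots W_{m+1}\|\,\|W_{m-1}\cdots W_1\hat a\|.
\]
By \eqref{eq:lock}, \eqref{eq:norms} and $T=o(s_1)$, the second factor is $(1+o(1))n_1\cdots n_{m-1}\gtrsim s_1\cdots s_{m-1}$. The first factor is $1$ if $m=r$. If $m<r$, then $W_{m+1}^\top W_{m+1}\succeq K_m$, and the positive eigenvalue of $D_m$ forces $n_{m+1}\gtrsim s$. Hence $n\gtrsim s$, and $K_j=o(n^2)$ for $j>m$. By Lemma~\ref{lem:align}, the first factor is then $(1+o(1))n_{m+1}\cdots n_r\gtrsim s^{r-m}$. In both cases the error in \eqref{eq:grad} is negligible, and
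\[
\|\dot W_m\|\gtrsim Ps^{r-k}.
\]
Thus $-\dot{\mathcal L}\gtrsim P^2s^{2(r-k)}$, whereas $|\mathcal L-\frac12\E y^2|\lesssim\Pi\lesssim_HPs^{r-k+1}$. The trajectory can stay in this region only for a time $O_H(1/(Ps^{r-k-1}))$, during which $\int\Pi=O_H(s^2)$.

\emph{The return.} Let $t_2>t_1$ be the next time at which $n=Hs$. Then $\dot n(t_2)\ge0$, so \eqref{eq:speed} forces $\lambda(t_2)>0$. From then on $n$ increases, and it reaches $n_0$ at a time $t_3$, where $\eta=o(1)$ by \eqref{eq:frozen}. Over all three stages $\omega\int\Pi\le2n_0^2+O_H(s^2)$ and $M\le(1+o(1))n_0$, so neither stopping condition is met. Therefore
\[
t_3-t_0=\frac{2+O(H^{-2})}{\omega}\int_{Hs}^{n_0}\frac{dn}{\Psi(n)}+(t_2-t_1),\qquad 0\le t_2-t_1\lesssim_H\frac1{Ps^{r-k-1}}.
\]

If $k\le r-2$, then $\Psi(n)\gtrsim Pn^{r-k}$ gives the upper bound. The estimate $\Psi\lesssim_HPs^{r-k}$ on $[Hs,2Hs]$ gives the lower bound.

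If $k=r-1$, then $\Psi(n)\gtrsim Pn^2/s_{r-2}$, so the range $n\ge s_{r-2}/H$ contributes $O_H(1/P)$. On the remaining range, $\Psi(n)=nP\sqrt{d_1\cdots d_{r-2}}\,(1+O(H^{-2}))$. Since $\log(s_{r-2}/s)\to\infty$ and $H$ is arbitrary, the stated asymptotic follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
From the initialization \eqref{eq:bal}, the multilinear flow has $V_j=w\,u_ju_{j-1}^\top$ for $j\ge2$ and $V_1\hat a=v\,u_1$, where
\[
\dot v=\omega w^{r-1},\qquad\dot w=\omega vw^{r-2},\qquad v(0)=\langle u_0,\hat a\rangle,\qquad w(0)=1 .
\]
The quantity $w^2-v^2$ is conserved.

Suppose $m=0$. Then either $v=w>0$, or $w^2-v^2$ is a positive constant. In both cases $w$ is bounded away from zero, so $v,w\to\infty$ and $\eta\to0$. At a suitable fixed rescaled time, the true flow satisfies Lemma~\ref{lem:up} with $n_0\asymp\eps$. Hence $\tau\asymp\eps^{2-r}$.

Suppose $m\ge1$. Then $v=-w$ and $\dot w=-\omega w^{r-1}$. Put $s_j\doteq\eps^{1+j(q-1)/2}$. Fix $\delta\in(0,1)$, and let $t_0$ be the unrescaled time at which $w=\delta$. Up to that time, $\zeta_j=(\eps w)^j(-gu_j+o(1)\|x\|)$ and $B_j=(\eps w)^{r-j}(u_j+o(1))$. Equation \eqref{eq:lead} becomes
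\[
\dot K_j=\omega\big(2+j(q-1)\big)(\eps w)^{r+j(q-1)}\big(D_j+o(1)\big).
\]
Integrating with $dt=-d(\eps w)/(\omega(\eps w)^{r-1})$ gives
\[
K_j(t_0)=s_j^2\Big(\big(1-\delta^{2+j(q-1)}\big)D_j+o(1)\Big).
\]
At the same time $\lambda<0$, $\beta=o(1)$ and $n=(1+o(1))\delta\eps$. By \eqref{eq:drift} and $q\le2r$, we also have $T=O_\delta(\eps^q+\eps^{r+1})=o(s_1)$.

These statements hold for every fixed $\delta$, so they also hold for some $\delta=\delta(\eps)$ tending to zero slowly enough that $\delta\eps\gg s_1$. All hypotheses of Lemma~\ref{lem:pass} then hold with $n_0=n(t_0)$, and Lemma~\ref{lem:up} applies at $t_3$. No escape occurs before $t_3$, since $X\le M\lesssim\eps$. Both $t_0$ and $\tau-t_3$ are $O(n_0^{2-r})=o(s_1^{2-r})$, which is negligible compared with $t_3-t_0$. Finally,
\[
Ps^{r-k-1}=\prod_{j=1}^{r-2}s_{\min(j,m)}=\eps^\kappa,\qquad 2\log\frac{s_{r-2}}{s_{r-1}}=(q-1)\log\frac1\eps .\qedhere
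\]
\end{proof}

\section{Label Reversal}\label{sec:rev}

We now drop the assumption of balance and take $r=L$. The network starts at $\eps\Theta$ and is trained until its escape time $\tau$. We then replace $y$ by $-y$. Let $\tau_{\mathrm{rev}}$ be the further time needed to escape with the opposite sign, that is, to reach $\lambda=-\vartheta^L$.

\begin{theorem}[Reversal law]\label{thm:rev}
Let $r=L\ge3$, $N\ge2$ and $q\le2L$. Suppose that the law of $(x,y)$ is invariant under the reflection $x\mapsto2\hat a\hat a^\top x-x$, and that
\[
\nu\doteq\E[g^{q+1}]\,\E[yg]-\E[g^2]\,\E[yg^q]\ne0 .
\]
Then for Lebesgue-almost every $\Theta$, as $\vartheta\to0$ with $\eps=o(\vartheta^{(L+q+1)/2})$,
\[
\tau\asymp\eps^{-(L-2)},\qquad\tau_{\mathrm{rev}}\asymp\vartheta^{-(L-2)(L+q+1)/2}.
\]
\end{theorem}

The reflection symmetry is automatic for $d=1$, and it holds for $x\sim\mathcal N(0,I)$ and $y=\sigma(x_1)$. In the latter case, Gaussian integration by parts gives $\nu=-\E[g\tanh''g]>0$ for $\tanh$. For GELU and SiLU, $\nu=-\E[g^2\sigma(g)]<0$.

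At the moment of reversal all layers have scale $\vartheta$, so a sign-blind escape law would predict $\vartheta^{-(L-2)}$. A linear network behaves differently again: it conserves $K_j=O(\eps^2)$ and must shrink back to its initial scale before changing sign. The nonlinear time lies between these two, and its order does not depend on $\eps$.

The exponent comes from a cancellation. Write $C\doteq\E[yf]$ and $S\doteq\frac12\E[f^2]$. The flows before and after reversal are
\begin{equation}\label{eq:two}
\dot W=\nabla C-\nabla S\qquad\text{and}\qquad\dot W=-(\nabla C+\nabla S).
\end{equation}
Without $S$, the second would retrace the first and remove the whole imbalance, of order $\vartheta^{q+1}$, that was created on the way out. We show that a fraction of order $\vartheta^L$ survives.

\subsection{Generic Alignment}

\begin{lemma}\label{lem:generic}
Let $r=L$ and $N\ge2$. For almost every $\Theta$, the multilinear flow \eqref{eq:multi} eventually has $\lambda>0$, and toward the end of its interval of existence $\eta\to0$ and $\hat v\to u$. Moreover, $u^{\odot q}$ is not parallel to $u$.
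\end{lemma}

\begin{proof}
We use the classical volume argument of Liouville and Poincar\'e. Since $\lambda$ is affine in each coordinate, $\nabla\lambda$ is divergence free. Let $E$ be the compact set of points whose forward orbit stays in a given closed ball, and let $\phi$ be the time-one map. Then $\phi(E)\subseteq E$, and the two sets have equal volume. Hence $\int_E\lambda\circ\phi=\int_E\lambda$. But $\lambda\circ\phi>\lambda$ outside the null set $\{\nabla\lambda=0\}$, so $E$ is null.

Thus almost every orbit is unbounded. Since $\frac d{dt}n_j^2=2\omega\lambda$ and $\lambda$ is nondecreasing, $\lambda$ becomes positive and $n\to\infty$. Conservation of $K_j$ and $T$ gives $\eta\lesssim1/n$. As in Lemma~\ref{lem:up}, $\|d\hat v/dn\|\lesssim\sqrt\eta/n\lesssim n^{-3/2}$, so $\hat v$ has a limit $u$.

For orthogonal $O$, the map $(V_1,V_2)\mapsto(OV_1,V_2O^\top)$ commutes with the flow, preserves the standard Gaussian measure, and sends $u$ to $Ou$. For Gaussian $\Theta$, the vector $u$ is therefore uniform on the sphere. Since $N\ge2$, it almost surely avoids the finitely many unit vectors parallel to their own $q$th power.
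\end{proof}

\subsection{Proof of Theorem~\ref{thm:rev}}

Fix $\Theta$ and $u$ as in Lemma~\ref{lem:generic}. The estimate for $\tau$ follows from Lemma~\ref{lem:up}, exactly as in the case $m=0$ above. For the reversal, use the radius $\rho\doteq\|W\|/\sqrt L$, where $\|W\|^2=\sum_jn_j^2$, and set
\[
s\doteq\vartheta^{(L+q+1)/2},\qquad\rho_0\doteq\frac{\vartheta^{1+L/(q+1)}}{\log(1/\vartheta)},\qquad U\doteq\Sym(u^{\odot q}u^\top).
\]
Then $s\ll\rho_0\ll\vartheta$ and $\rho_0^{q+1}\ll s^2$. The matrix $U$ has eigenvalues of both signs. We will compute the imbalance when the reversed flow reaches radius $\rho_0$.

\paragraph{The outgoing path.}
By Lemma~\ref{lem:generic}, convergence to \eqref{eq:multi} and $\eps\ll s$, there is a time at which $\lambda>0$, $\eta=o(1)$, $\hat v=u+o(1)$ and $n=o(s)$. To obtain it, let the rescaled time approach the end of the multilinear orbit sufficiently slowly. Lemma~\ref{lem:up} then gives, until escape,
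\begin{equation}\label{eq:out}
\lambda>0,\qquad\eta=o(1),\qquad\hat v=u+o(1),\qquad K_j=O(\rho^{q+1})+o(s^2).
\end{equation}
Escape occurs at a radius $\rho_*=(1+o(1))\vartheta$.

By Assumption~\ref{ass}, $C$ and $S$ are smooth. Write $\mathcal O_p$ for a smooth function that vanishes to order $p$ at the origin, so that its $i$th derivatives are $O(\rho^{p-i})$. The reflection symmetry makes $C$ and $S$ even in $T$. Also $C-\omega\lambda=\mathcal O_{L+q-1}$ and $S=\mathcal O_{2L}$, and $\lambda$ does not depend on $T$. Hence $\|\dot T\|\lesssim\rho^{L-1}\|T\|$ under either flow in \eqref{eq:two}. On any monotone stretch with $|\dot\rho|\asymp\rho^{L-1}$ and $\rho\le\rho_*$, the norm of $T$ therefore changes by a bounded factor. In particular, $T=o(s)$ on the outgoing path.

\paragraph{The irreversible part of the flow.}
Most of $\nabla S$ is parallel to $\nabla C$ and only changes the speed. To remove that part, put
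\[
Z\doteq S-\frac{\E[g^2]}{2\Gamma^2}C^2,\qquad \psi\doteq W_L\cdots W_2(W_1\hat a)^{\odot q}.
\]
Up to terms of degree at least $L+q$ in the weights,
\[
f=\alpha^{L-1}W_L\cdots W_1x+a_q\alpha^{L-2}W_L\cdots W_2(W_1x)^{\odot q}.
\]
Substituting $W_1x=gW_1\hat a+Tx$ and using evenness in $T$, we find
\begin{equation}\label{eq:Z}
Z=Z_0+b\lambda\psi+Z_1+\mathcal O_{2L+q},\qquad b\doteq a_q\alpha^{2L-3}\nu/\Gamma\ne0 .
\end{equation}
Here $Z_0=\frac12\alpha^{2L-2}\E[(W_L\cdots W_2Tx)^2]$, and $Z_1$ is a homogeneous polynomial of degree $2L+q-1$ that vanishes to second order at $T=0$. For $\|T\|\le s$ and $\rho\le\rho_*$, it follows that $\|\nabla Z\|\lesssim\rho^{2L-2}\vartheta^2$.

Let $W^+(\rho)$ and $W^-(\rho)$ be the outgoing and returning paths, parametrized by radius. Since
\[
\nabla C\mp\nabla S=\big(1\mp\E[g^2]\,C/\Gamma^2\big)\nabla C\mp\nabla Z,
\]
the path $W^\pm$ is tangent to $\nabla C\mp(1+O(\rho^L))\nabla Z$. When $\lambda>0$ and $\eta$ is small, we have $\langle\nabla\rho,\nabla C\rangle=\omega\rho^{L-1}(1+O(\eta+\rho))$. The parametrization is therefore valid in that region, and
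\begin{equation}\label{eq:radial}
\frac{dW^\pm}{d\rho}=F(W^\pm)+O(\rho^{L-1}\vartheta^2),\qquad F\doteq\frac{\nabla C}{\langle\nabla\rho,\nabla C\rangle}.
\end{equation}

\paragraph{The two paths stay close.}
Since $\langle\nabla\rho,\nabla\lambda\rangle=\lambda/\rho$, in the same region $F$ equals $\rho\nabla\log\lambda$ plus a term whose derivative is $O(\rho^{q-2})=O(1)$.

We bound the Hessian of $\log\lambda$ at a balanced point $W_j=\rho u_ju_{j-1}^\top$ with $u_0=\hat a$ and $u_L=1$. For a perturbation $A=(A_j)$, let
\[
c_j=u_j^\top A_ju_{j-1},\qquad p_j=A_ju_{j-1}-c_ju_j,\qquad p_j'=A_j^\top u_j-c_ju_{j-1}.
\]
Then
\[
\lambda(W+tA)=\rho^L+t\rho^{L-1}\sum_jc_j+t^2\rho^{L-2}\Big(\sum_{i<j}c_ic_j+\sum_{j<L}\langle p'_{j+1},p_j\rangle\Big)+O(t^3).
\]
The second derivative of $\log\lambda$ along $A$ is thus $\rho^{-2}\big(-\sum_jc_j^2+2\sum_{j<L}\langle p'_{j+1},p_j\rangle\big)$. Since $c_j^2+\|p_j\|^2+\|p_j'\|^2\le\|A_j\|^2$, the Hessian has operator norm at most $\rho^{-2}$.

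By \eqref{eq:out} and compactness, $W^+$ lies within $o(\rho)$ of such a balanced point. Put $\Delta\doteq W^--W^+$. Homogeneity and continuity provide a constant $c>0$ such that, as long as $\|\Delta\|\le c\rho$, the returning path has $\lambda>0$, $\dot\rho\asymp-\rho^{L-1}$ and hence $T=o(s)$, and
\[
\|F(W^-)-F(W^+)\|\le\frac{3}{2\rho}\|\Delta\| .
\]
The last bound uses that the two points have the same radius. Since $\Delta(\rho_*)=0$, Gr\"onwall's inequality applied to \eqref{eq:radial} gives
\begin{equation}\label{eq:Delta}
\|\Delta(\rho)\|\lesssim\int_\rho^{\rho_*}(t/\rho)^{3/2}\,t^{L-1}\vartheta^2\,dt\lesssim\vartheta^{L+7/2}\rho^{-3/2}.
\end{equation}
For $\rho\ge\rho_0$ and $q\ge2$, this yields $\|\Delta\|/\rho\lesssim\vartheta^{1+L/6}\log^{5/2}(1/\vartheta)=o(1)$. So the condition $\|\Delta\|\le c\rho$ persists down to $\rho_0$. On $[\rho_0,\rho_*]$, both paths satisfy
\begin{equation}\label{eq:both}
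\lambda=(1+o(1))\rho^L,\qquad W_1\hat a=\rho(u+o(1)),\qquad B_1=\rho^{L-1}(u+o(1)).
\end{equation}

\paragraph{The surviving imbalance.}
Write $K_j'[A]=2\Sym(W_{j+1}^\top A_{j+1}-A_jW_j^\top)$ for the derivative of $K_j$ along $A$. It vanishes on the gradient of any function that depends on $W_j$ and $W_{j+1}$ only through $W_{j+1}W_j$. Hence $K_j'[\nabla\lambda]=K_j'[\nabla Z_0]=0$ for all $j$, and $K_j'[\nabla\psi]=0$ for $j\ge2$. With $v=W_1\hat a$, equation \eqref{eq:both} gives
\[
K_1'[\nabla\psi]=2\Sym\Big(B_1(v^{\odot q})^\top-q\big(B_1\odot v^{\odot(q-1)}\big)v^\top\Big)=-2(q-1)\rho^{L+q-1}(U+o(1)).
\]
Since $T=o(\rho)$, the last two terms of \eqref{eq:Z} contribute $o(\rho^{2L+q-1})$ to $K_j'[\nabla Z]$.

Let $G_j\doteq K_j'[F]$. Because $K_j'[\nabla\lambda]=0$, the function $G_j$ is $O(\rho^q)$ and its derivative is $O(\rho^{q-1})$. The term $\nabla Z$ changes the radial component of the tangent vector by a factor $1+O(\rho^{L-1}\vartheta^2)$, which affects $dK_j/d\rho$ by $O(\vartheta^{L+q+1})$. Consequently, uniformly on $[\rho_0,\rho_*]$,
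\[
\frac{d}{d\rho}K_j(W^\pm)=G_j(W^\pm)\pm\mathbf 1_{\{j=1\}}\frac{2(q-1)b}{\omega}\rho^{L+q}U+o(\vartheta^{L+q}).
\]
Subtract the two equations and integrate from $\rho_0$ to $\rho_*$, where the paths agree. By \eqref{eq:Delta}, the terms $G_j$ contribute at most a constant times
\[
\int_{\rho_0}^{\rho_*}\rho^{q-1}\|\Delta\|\,d\rho\lesssim\vartheta^{L+q+2}=o(s^2).
\]
By \eqref{eq:out}, $K_j(W^+(\rho_0))=o(s^2)$. We conclude that
\[
K_j(W^-(\rho_0))=s^2\Big(\mathbf 1_{\{j=1\}}\frac{4(q-1)b}{\omega(L+q+1)}\,U+o(1)\Big).
\]

\paragraph{The passage.}
For the target $-y$, the overlap at $W^-(\rho_0)$ is negative, and $T=o(s)$. The matrix $bU$ has a positive eigenvalue. Lemma~\ref{lem:pass} therefore applies with $m=k=1$, $s_1=s$ and $n_0=(1+o(1))\rho_0$. It gives a passage time of order $s^{-(L-2)}$, during which $X\ll\vartheta$. The descent to $\rho_0$ and the final ascent of Lemma~\ref{lem:up} each take time $O(\rho_0^{2-L})=o(s^{2-L})$. Hence $\tau_{\mathrm{rev}}\asymp s^{-(L-2)}$. \qed

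\section{Discussion and Conclusion}\label{sec:disc}

\subsection{Summary of Contributions}

The critical-depth law does not extend to all initializations of a given scale. Among balanced initializations it fails exactly for the opposed ones, where Theorem~\ref{thm:main} gives the sharp exponent and, in the worst case, the leading constant. The linear dependence of the exponent on depth and its independence of the activation both fail. Theorem~\ref{thm:rev} shows that the same two failures occur after label reversal from almost every initialization, even though the first escape of those networks obeys the usual law.

\subsection{Scope and Limitations}

Our results are asymptotic statements about gradient flow at fixed width and depth. Opposed initializations have Lebesgue measure zero, and turning depths $m\ge2$ rely on an exact symmetry among neurons. For $r<L$ we treat only identity initialization of the remaining layers. The reversal theorem is generic in the initialization, but it assumes $r=L$, reflection-symmetric data, exact negation of the labels, and reversal at a small threshold.

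\subsection{Open Questions}

We do not know whether some fixed unbalanced direction gives a larger finite exponent than the worst balanced one. It also remains to determine the exponents when $\mu$ or $\nu$ vanishes, and the reversal time without reflection symmetry. Finally, the imbalances that drive our passages are very small. Finite steps and gradient noise also change the imbalance, and it would be useful to know at what size they overtake the homogeneity defect.

\end{document}
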